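# Exact Ratios of Greedy Remote-Clique Algorithms for Every Power Mean

Claude

*Autonomous unpublished manuscript*

## Abstract

The *remote-clique* problem asks for $k$ points of a finite metric space with the largest average distance. Birnbaum and Goldman determined the approximation ratio of $d$-Greedy Augment, which adds the best $d$ points at each step. We ask what this algorithm achieves when the average is replaced by the $p$-th power mean, and we answer the question for every real $p$. Let $d$ be a proper divisor of $k$, and let $\theta=(d-1)/(k-1)$. With arbitrary tie-breaking, the worst-case ratio is exactly $(\theta+(1-\theta)2^{-p})^{-1/p}$ for $p>0$, exactly $2^{1-\theta}$ for $p=0$, and exactly $2$ for $p<0$. The benefit of adding several points at once therefore disappears abruptly below the geometric mean.

In particular, ordinary greedy is a 2-approximation for every power mean and a $2^s$-approximation for minimum Riesz $s$-energy in every metric space. These constants are optimal under the Almost-Exponential Time Hypothesis. We also determine the exact ratio of a seeded variant, which meets the same running-time bound and is strictly better for every $p$ when $2\le d<k$.

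**Keywords:** approximation algorithms, dispersion, power means, remote-clique, Riesz energy

## 1 Introduction

### Motivation

Birnbaum and Goldman [3] motivate remote-clique by the choice of server replicas that are unlikely to fail together. For this purpose the average distance has a weakness: two distant groups of nearly identical servers score well. The minimum distance has the opposite weakness, since it sees only one pair.

Power means interpolate between these objectives, and several are classical. Sets that maximize the geometric mean of their distances ($p=0$) are *Fekete points*, and their greedy counterparts are *Leja points*. Maximizing the mean of order $p=-s<0$ is the same as minimizing the *Riesz energy* $\sum w(u,v)^{-s}$, where $w$ denotes distance.

The algorithm $d$-Greedy Augment of [3] makes sense for all these objectives. For $p=1$ its ratio is $(2k-2)/(k+d-2)$, which says precisely what larger steps are worth. We ask what they are worth for the other means.

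### Related Work

Ravi, Rosenkrantz, and Tayi [14] proved greedy ratios of 4 for the average and 2 for the minimum. Hassin, Rubinstein, and Tamir [10] gave a 2-approximation for the average, and the tight analysis of greedy followed in [3], using factor-revealing linear programs.

For $p\ge1$, the function $w^p$ satisfies the triangle inequality up to a factor $2^{p-1}$. The semi-metric analysis of Abbasi Zadeh and Ghadiri [1] therefore already gives ratio 2 when $d=1$. Cevallos, Eisenbrand, and Morell [5] studied the same range of $p$. They gave approximation schemes in doubling metrics and extended the planted-clique hardness result of Borodin et al. [4].

Less is known for $p<1$. When $0<p<1$, one can apply [3] to the metric $w^p$, but the resulting ratio $((2k-2)/(k+d-2))^{1/p}$ diverges as $p\to0$. For fixed $p\le0$, we know of no earlier polynomial-time constant-factor approximation in general metrics. Recent work on Riesz energy selection treats its complexity in Euclidean and ultrametric spaces [8], and its parameterized complexity and geometric approximation [7]. Potential theory compares greedy and optimal configurations asymptotically, as $k\to\infty$ in a fixed space [11].

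The work closest to the elementary part of our analysis is that of Grinberg and Petrov [9]. Building on Bhargava's orderings [2], they showed that greedy maximizes the sum of distances exactly in ultrametric spaces.

### Our Results

For $0\le\lambda\le1$, define
$$\rho_p(\lambda)=\bigl(\lambda+(1-\lambda)2^{-p}\bigr)^{-1/p}\quad(p\ne0),\qquad \rho_0(\lambda)=2^{1-\lambda}.$$
For each $p$, this function decreases strictly from 2 to 1. Put
$$\theta=\frac{d-1}{k-1},\qquad \eta=\Bigl(2-\frac dk\Bigr)\theta .$$
A *worst-case ratio* is a supremum over all instances and all ways of breaking ties. We prove the following.

1. If $d$ is a proper divisor of $k$, the worst-case ratio of $d$-Greedy Augment is $\rho_p(\theta)$ for $p\ge0$ and $2$ for $p<0$ (Theorems 8 and 12). For $d\ge2$, it is discontinuous at $p=0$.
2. For *every* nondecreasing function $\varphi$, greedy maximization of $\sum\varphi(w)$ does at least as well as any $k$-set whose distances have been halved (Theorem 4). This also gives a 2-approximation for the median distance, or any other order statistic.
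3. Running ordinary greedy from every set of $d-1$ points takes $O(kn^d)$ operations on $n$ points. Its worst-case ratio is $\rho_p(\eta)$ for every real $p$ (Theorems 6 and 13).

The first result at $p=1$ is the theorem of [3]. The third improves on that guarantee even at $p=1$. For example, with $k=4$ and quadratic time, the ratio drops from $3/2$ to $4/3$.

### Our Technique

The proof in [3] compares each step with the optimal mean. Such a comparison fails for other values of $p$. Take a triangle with sides $1,L,L$, and let $k=3$, $d=1$, $p=0$, and $L>64$. The edges added in the last step have geometric mean $L^{1/2}$, which is less than half of the optimum $L^{2/3}$.

We instead compare each step with the loss from deleting $d$ points of a competing set. We match the points chosen so far into the competitor and offer its $d$ unmatched points to the algorithm. Matching each point to its nearest unmatched partner gives the factor 2. This adapts the projection argument of [9] to the ordinary triangle inequality.

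The exact ratio needs more, because the unmatched points may be tightly clustered. In the hardest range, $0<p<1$, we choose a matching with probability inversely proportional to the product of its nonzero edge lengths. This bias overcomes the concavity of $x^p$. It also introduces an error, but the error is quadratic in the bias and is covered by the gain. The inverse-distance weights resemble those of the Harmonic server algorithm of Raghavan and Snir [13].

### Organization

Section 2 contains definitions and three short lemmas, and Section 3 specifies the algorithms. Sections 4 and 5 prove the upper and lower bounds. Section 6 poses two further questions.

## 2 Preliminaries

### Notation

Let $(V,w)$ be a metric space with $n$ points, so that $w(u,v)>0$ for $u\ne v$. Let $\varphi:(0,\infty)\to\mathbb R$ be nondecreasing. For disjoint $A,B\subseteq V$, write
$$\Phi(A)=\sum_{\{u,v\}\in\binom A2}\varphi(w(u,v)),\qquad \Phi(A,B)=\sum_{u\in A}\sum_{v\in B}\varphi(w(u,v)).$$
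Define $\Psi(A)$ and $\Psi(A,B)$ in the same way, with $\varphi(w/2)$ in place of $\varphi(w)$. Thus $\Psi\le\Phi$.

### Problem Definition

For real $p$, let
$$\varphi_p(x)=\begin{cases}x^p&p>0,\\ \ln x&p=0,\\ -x^p&p<0.\end{cases}$$
With $\varphi=\varphi_p$, the *$p$-mean* of a set $A$ of at least two points is
$$\mu_p(A)=\varphi_p^{-1}\left(\Phi(A)\Big/\binom{|A|}2\right).$$
Given $2\le k\le n$, the problem is to find a $k$-set of maximum $p$-mean. Among $k$-sets, maximizing $\mu_p$ is equivalent to maximizing $\Phi$.

### Basic Inequalities

**Lemma 1.** *Let $\varphi=\varphi_p$ and $0\le\lambda\le1$, and let $S,T$ be $k$-sets.*

*(a) If $\Phi(T)\ge\lambda\Phi(S)+(1-\lambda)\Psi(S)$, then $\mu_p(S)\le\rho_p(\lambda)\mu_p(T)$.*

*(b) If a fraction $\lambda$ of the distances in $T$ equal 2 and the others equal 1, then $\mu_p(T)=2/\rho_p(\lambda)$.*

*Proof.* For each sign of $p$, substitution gives
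$$\lambda\varphi_p(x)+(1-\lambda)\varphi_p(x/2)=\varphi_p\bigl(x/\rho_p(\lambda)\bigr).$$
For (a), sum over the distances in $S$ and use the homogeneity of $\mu_p$. For (b), take $x=2$. □

**Lemma 2.** *Let $Z,Y\subseteq V$ with $|Y|=|Z|+d$. There is an injection $\pi:Z\to Y$ fixing each point of $Z\cap Y$ such that the $d$-set $D=Y\setminus\pi(Z)$ is disjoint from $Z$ and*
$$w(z,y)\ge\tfrac12w(\pi(z),y)\qquad(z\in Z,\ y\in D).$$
*In particular, $\Phi(Z,D)\ge\Psi(Y\setminus D,D)$.*

*Proof.* Match each point of $Z\cap Y$ to itself. This ensures $D\cap Z=\emptyset$. Process the other points of $Z$ in any order, matching each to a nearest unmatched point of $Y$. Every $y\in D$ was available throughout, so $w(z,\pi(z))\le w(z,y)$ for all $z\in Z$. Hence
$$w(\pi(z),y)\le w(\pi(z),z)+w(z,y)\le2w(z,y).\qquad\square$$

**Lemma 3.** *For $0<p\le1$ and $0\le\sigma\le1$,*
$$\frac{(1+\sigma)^{1+p}+(1-\sigma)^{1+p}}2\ \ge\ 1+\frac{2^p-1}{2}\,\sigma^2 .$$

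*Proof.* Call the left side $f(\sigma)$. Then $f(0)=1$ and $f'(0)=0$. For $\sigma<1$, the AM–GM inequality gives
$$f''(\sigma)\ge p(1+p)(1-\sigma^2)^{(p-1)/2}\ge p.$$
Thus $f(\sigma)\ge1+p\sigma^2/2$ on $[0,1]$. Convexity of $p\mapsto 2^p$ gives $2^p-1\le p$. □

## 3 The Algorithms

For disjoint sets $T$ and $D$, let
$$\operatorname{aug}_T(D)=\Phi(T\cup D)-\Phi(T)=\Phi(T,D)+\Phi(D).$$
In running times, distance queries, evaluations of $\varphi$, and arithmetic operations have unit cost.

**$d$-Greedy Augment** requires that $d$ divide $k$. Start with $T=\emptyset$. While $|T|<k$, add to $T$ a $d$-set $D\subseteq V\setminus T$ that maximizes $\operatorname{aug}_T(D)$.

This is the algorithm of [3] applied to the weights $\varphi(w)$, and the implementation given there takes $O(kdn^d)$ operations. We call the case $d=1$ *ordinary greedy*.

**$d$-Seeded Greedy** is defined for $1\le d\le k$. For every set $A$ of $d-1$ points, start with $T=A$ and perform ordinary greedy steps until $|T|=k$. Return the best set obtained.

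This is the standard device of partial enumeration (see, for example, [15]). Each seed takes $O(kn)$ operations if we maintain $\Phi(T,\{v\})$ for all $v\notin T$. The total is $O(kn^d)$.

## 4 Upper Bound

We begin with the bounds that use only the monotonicity of $\varphi$.

**Theorem 4.** *For every nondecreasing $\varphi$, the output $T$ of $d$-Greedy Augment satisfies $\Phi(T)\ge\Psi(S)$ for every $k$-set $S$.*

*Proof.* Let $T_t$ be the algorithm's set when it has $t$ points. We show by induction that $\Phi(T_t)\ge\Psi(Y)$ for every $t$-set $Y$. This is trivial for $t=0$. Given $Y$ of size $t+d$, apply Lemma 2 with $Z=T_t$. The resulting set $D$ is a candidate for the next step, so
$$\begin{aligned}\Phi(T_{t+d})&\ge\Phi(T_t)+\Phi(T_t,D)+\Phi(D)\\&\ge\Psi(Y\setminus D)+\Psi(Y\setminus D,D)+\Psi(D)=\Psi(Y).\qquad\square\end{aligned}$$

Taking $\varphi(x)=-x^{-s}$ and $d=1$ gives a set whose Riesz $s$-energy is at most $2^s$ times the minimum, in $O(kn)$ operations. Step functions give another application.

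**Corollary 5.** *For any $1\le\ell\le\binom k2$, the problem of maximizing the $\ell$-th largest distance in a $k$-set has a 2-approximation using $O(kn^3)$ operations.*

*Proof.* For each distance $r$ occurring in $V$, run ordinary greedy with $\varphi(x)=\mathbf 1[x\ge r/2]$. Return the set whose $\ell$-th largest distance is greatest. When $r$ is the optimal value, an optimal set $S$ has $\Psi(S)\ge\ell$. By Theorem 4, that run produces at least $\ell$ distances that are at least $r/2$. □

**Theorem 6.** *For every nondecreasing $\varphi$, the output $T$ of $d$-Seeded Greedy satisfies*
$$\Phi(T)\ge\eta\Phi(S)+(1-\eta)\Psi(S)$$
*for every $k$-set $S$. Its ratio for the $p$-mean is therefore at most $\rho_p(\eta)$.*

*Proof.* Fix a seed $A$, and let $T_t$ be the $t$-set in its run. We claim that every $t$-set $Y\supseteq A$ satisfies
$$\Phi(T_t)\ge\Phi(A)+\Phi(A,Y\setminus A)+\Psi(Y\setminus A).\tag{1}$$
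Equality holds for $t=|A|$. Given $Y\supseteq A$ of size $t+1$, apply Lemma 2 to $T_t$ and $Y$, and let $y$ be the one unmatched point. The injection fixes $A$, so
$$\operatorname{aug}_{T_t}(\{y\})\ge\Phi(A,\{y\})+\Psi\bigl(Y\setminus(A\cup\{y\}),\{y\}\bigr).$$
Adding (1) for $Y\setminus\{y\}$ completes the induction.

Now take $Y=S$ and average (1) over all seeds $A\subseteq S$. A given pair in $S$ meets $A$ with probability
$$1-\binom{k-d+1}2\Big/\binom k2=\frac{(d-1)(2k-d)}{k(k-1)}=\eta.$$
The best seed does at least as well as the average. Lemma 1(a) gives the ratio. □

We turn to the exact bound for $d$-Greedy Augment. For $d\ge2$ and a set $Y$ of size $m\ge d$, define
$$\theta_m=\frac{d-1}{m-1},\qquad G(Y)=\theta_m\Phi(Y)+(1-\theta_m)\Psi(Y).$$
The following exchange property is the heart of the analysis. Its three cases are proved in Lemmas 9, 10, and 11.

**Lemma 7.** *Let $\varphi=\varphi_p$ with $p\ge0$, and let $t\ge d\ge2$. For any $Z,Y\subseteq V$ with $|Z|=t$ and $|Y|=t+d$, there is a $d$-set $D\subseteq Y\setminus Z$ such that*
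$$\operatorname{aug}_Z(D)\ge G(Y)-G(Y\setminus D).$$

We first deduce the upper bound from it.

**Theorem 8.** *The ratio of $d$-Greedy Augment for the $p$-mean is at most $\rho_p(\theta)$ if $p\ge0$, and at most 2 if $p<0$.*

*Proof.* Theorem 4 and Lemma 1(a) give the bound $\rho_p(0)=2$ for all $p$. This settles the cases $p<0$ and $d=1$.

In the remaining cases, we show that $\Phi(T_t)\ge G(Y)$ for every $t$-set $Y$ and $t=d,2d,\dots,k$. For $t=d$ we have $G(Y)=\Phi(Y)$, and the first step chooses an optimal $d$-set. For $|Y|=t+d$, Lemma 7 with $Z=T_t$ and the induction hypothesis give
$$\Phi(T_{t+d})\ge\Phi(T_t)+\operatorname{aug}_{T_t}(D)\ge G(Y\setminus D)+\bigl(G(Y)-G(Y\setminus D)\bigr)=G(Y).$$
Since $\theta_k=\theta$, Lemma 1(a) finishes the proof. □

**Lemma 9.** *Lemma 7 holds for $p=0$.*

*Proof.* Halving a distance lowers its logarithm by $\ln2$. Hence $G(A)=\Psi(A)+\frac12|A|(d-1)\ln2$ whenever $|A|\ge d$. For the set $D$ of Lemma 2,
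$$\begin{aligned}G(Y)-G(Y\setminus D)&=\Psi(Y\setminus D,D)+\Psi(D)+\binom d2\ln2\\&=\Psi(Y\setminus D,D)+\Phi(D)\ \le\ \operatorname{aug}_Z(D).\qquad\square\end{aligned}$$

For $p>0$, we reduce Lemma 7 to an inequality about two pairs of points of $Y$. Set
$$m=t+d,\qquad \beta=2^p-1,\qquad a(u,v)=\bigl(w(u,v)/2\bigr)^p.$$
Then $\Psi$ sums the values of $a$, and $\Phi=(1+\beta)\Psi$. Since $m\ge2d$, we have $\theta_m<1/2$.

For a $d$-set $D\subseteq Y\setminus Z$, let $M=Y\setminus D$ and define the *surplus*
$$\operatorname{sur}(D)=\operatorname{aug}_Z(D)-G(Y)+G(M).$$
We need a set with nonnegative surplus. Expanding $\Psi(Y)=\Psi(M)+\Psi(M,D)+\Psi(D)$ gives
$$\begin{aligned}\operatorname{sur}(D)={}&\Phi(Z,D)-\Psi(M,D)\\&+\beta\bigl[(\theta_t-\theta_m)\Psi(M)+(1-\theta_m)\Psi(D)-\theta_m\Psi(M,D)\bigr].\end{aligned}$$
Because $\theta_t-\theta_m=\theta_m d/(t-1)$ and $1-\theta_m=\theta_m t/(d-1)$, this can be written as
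$$\frac{2\operatorname{sur}(D)}{td}=2\,\frac{\Phi(Z,D)-\Psi(M,D)}{td}+\beta\theta_m\left[\frac{\Psi(M)}{\binom t2}+\frac{\Psi(D)}{\binom d2}-\frac{2\Psi(M,D)}{td}\right].\tag{2}$$

Write $Z=\{z_1,\dots,z_t\}$. Call an index $i\le t$ *pinned* if $z_i\in Y$, and *free* otherwise. An ordering $(y_1,\dots,y_m)$ of $Y$ is *admissible* if $y_i=z_i$ for every pinned $i$. It determines the sets
$$M=\{y_1,\dots,y_t\},\qquad D=\{y_{t+1},\dots,y_m\},$$
and $D$ is disjoint from $Z$.

For distinct $i,i'\in\{1,\dots,t\}$ and distinct $j,j'\in\{t+1,\dots,m\}$, define
$$\begin{aligned}X&=w(z_i,y_j)^p-a(y_i,y_j),\\ X'&=w(z_{i'},y_{j'})^p-a(y_{i'},y_{j'}),\\ \Delta&=a(y_i,y_{i'})+a(y_j,y_{j'})-a(y_i,y_{j'})-a(y_j,y_{i'}).\end{aligned}$$
Averaged over all such quadruples, each of $X$ and $X'$ equals $(\Phi(Z,D)-\Psi(M,D))/(td)$, and $\Delta$ equals the bracket in (2). It therefore suffices to find one distribution on admissible orderings under which every fixed quadruple satisfies
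$$\mathbb E\,[X+X'+\beta\theta_m\Delta]\ge0.\tag{3}$$
Indeed, the expected surplus is then nonnegative, so some ordering supplies the required $D$.

Both remaining proofs use the fact that exchanging $y_i$ with $y_j$ negates $\Delta$, as does exchanging $y_{i'}$ with $y_{j'}$.

**Lemma 10.** *Lemma 7 holds for $p\ge1$.*

*Proof.* Choose an admissible ordering uniformly at random. If $i$ is pinned, then $X=\beta a(y_i,y_j)\ge0$. If $i$ is free, exchanging $y_i$ and $y_j$ preserves the distribution. In that case $\mathbb E\Delta=0$, and convexity and the triangle inequality give
$$\mathbb E\,w(z_i,y_j)^p=\mathbb E\,\frac{w(z_i,y_i)^p+w(z_i,y_j)^p}{2}\ge\mathbb E\,a(y_i,y_j),$$
so $\mathbb EX\ge0$. The same statements hold for $i'$ and $X'$. This proves (3) unless both indices are pinned.

If both are pinned, dropping the two positive terms of $\Delta$ gives
$$X+X'+\beta\theta_m\Delta\ge\beta\bigl[a(y_i,y_j)+a(y_{i'},y_{j'})\bigr]-\beta\theta_m\bigl[a(y_i,y_{j'})+a(y_{i'},y_j)\bigr].$$
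Exchanging $y_j$ and $y_{j'}$ preserves the distribution, so the two brackets have the same expectation. Since $\theta_m\le1$, inequality (3) follows. □

For $p<1$, the convexity step is no longer available. We compensate by making $z_i$ more likely to be matched to a nearby point, which leaves the distant points for $D$.

**Lemma 11.** *Lemma 7 holds for $0<p<1$.*

*Proof.* Choose an admissible ordering with probability proportional to
$$\prod_{h\text{ free}}\frac1{w(z_h,y_h)}.\tag{4}$$
The denominators are positive because $z_h\notin Y$ when $h$ is free.

Fix a quadruple $(i,i',j,j')$. Condition on the points in all other positions and on the two unordered pairs
$$\{y_i,y_j\}=\{u,v\},\qquad\{y_{i'},y_{j'}\}=\{u',v'\}.$$
We prove (3) under each such conditioning. Only the orientations of the two pairs remain random. They are independent, since both the weight (4) and the admissibility condition factor over positions.

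Name $u$ and $v$ so that $r=w(z_i,u)$ is at most $R=w(z_i,v)$, and put
$$\sigma=\frac{R-r}{R+r}\in[0,1].$$
Then
$$\Pr[y_i=u]=\frac R{R+r}=\frac{1+\sigma}2.$$
For free $i$ this follows from (4). For pinned $i$ it holds because $u=z_i$ and $r=0$. Name $u',v'$ and define $\sigma'$ in the same way, using $z_{i'}$.

*The gain.* We have $R=(1+\sigma)(R+r)/2$ and $r=(1-\sigma)(R+r)/2$. Therefore
$$\mathbb E\,w(z_i,y_j)^p=\frac{1+\sigma}2R^p+\frac{1-\sigma}2r^p=\Bigl(\frac{R+r}2\Bigr)^p\,\frac{(1+\sigma)^{1+p}+(1-\sigma)^{1+p}}2.$$
The first factor is at least $a(u,v)$ by the triangle inequality. Lemma 3 bounds the second. Applying the same argument to $X'$, we obtain
$$\mathbb E\,[X+X']\ge\frac\beta2\,Q,\qquad\text{where } Q=\sigma^2a(u,v)+\sigma'^2a(u',v').\tag{5}$$

*The error.* Reversing either pair negates $\Delta$, so independence gives
$$\mathbb E\Delta=\sigma\sigma'\Delta_0,\qquad\text{where }\Delta_0=a(u,u')+a(v,v')-a(u,v')-a(v,u').$$
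Since $0<p<1$, the function $a$ is a metric. Thus $|a(u,u')-a(v,u')|$ and $|a(v,v')-a(u,v')|$ are both at most $a(u,v)$, which shows $|\Delta_0|\le2a(u,v)$. By symmetry, $|\Delta_0|\le2a(u',v')$. Using $2\sigma\sigma'\le\sigma^2+\sigma'^2$, we get
$$|\mathbb E\Delta|\le2\sigma\sigma'\min\{a(u,v),a(u',v')\}\le Q.\tag{6}$$

By (5) and (6), the conditional expectation in (3) is at least $\beta(\frac12-\theta_m)Q$, which is nonnegative. □

This completes the proof of Lemma 7, and hence of Theorem 8.

## 5 Lower Bound

The examples use the fact that any assignment of distances from $\{1,2\}$ is a metric. The first example is that of [3].

**Theorem 12.** *Let $d$ be a proper divisor of $k$. The worst-case ratio of $d$-Greedy Augment is at least $\rho_p(\theta)$ for $p\ge0$, and at least 2 for $p<0$.*

*Proof.* Put $g=k/d\ge2$.

For $p\ge0$, take disjoint sets $O,B_1,\dots,B_g$ with $|O|=k$ and $|B_i|=d$. Distances are 2 within each set and 1 between sets. If $T$ is a union of some of the $B_i$, every remaining point is at distance 1 from all of $T$. Another $B_i$ is then a best augmentation. The algorithm may thus return $\bigcup_iB_i$, in which a fraction $g\binom d2/\binom k2=\theta$ of the distances equal 2. Since $\mu_p(O)=2$, Lemma 1(b) gives the bound.

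For $p<0$, take $d$ clusters. Cluster $c$ consists of disjoint $g$-sets $O_c$ and $B_c$. Two points of $O_c$ are at distance 2, and all other pairs within a cluster are at distance 1. Points in different clusters are at distance $L\ge2$. This is a metric.

Suppose $T$ consists of $j<g$ points from each $B_c$. Every remaining point has $j$ distances to $T$ equal to 1 and $j(d-1)$ equal to $L$. Thus $\Phi(T,D)$ is the same for every candidate $D$. Taking one new point from each $B_c$ makes all distances within $D$ equal to $L$, so this is a best augmentation.

The algorithm may therefore return $T=\bigcup_cB_c$. Let $S=\bigcup_cO_c$, let $N=d\binom g2>0$, and let $N'=\binom k2-N$. Since $p<0$,
$$\frac{\mu_p(S)}{\mu_p(T)}=\left(\frac{N2^p+N'L^p}{N+N'L^p}\right)^{1/p}\longrightarrow2\qquad\text{as }L\to\infty.\qquad\square$$

The second example explains the discontinuity. Each step spreads its $d$ points across the clusters, and for $p<0$ the resulting long distances contribute almost nothing to the objective.

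**Theorem 13.** *For $1\le d\le k$ and every real $p$, the worst-case ratio of $d$-Seeded Greedy is at least $\rho_p(\eta)$.*

*Proof.* The case $d=1$ follows from Theorem 12, so let $c=d-1\ge1$. We construct a graph that contains a $k$-clique and has the following property.

> (∗) Every $c$-set $A$ has a set $B$ of $k-c$ common neighbors such that no vertex outside $A$ has more than $c$ neighbors in $A\cup B$.

Give edges length 2 and non-edges length 1. From the seed $A$, the algorithm may add the points of $B$ one at a time, since each contributes $c$ edges and no point contributes more. Every run may thus end with at most $\binom c2+c(k-c)=\eta\binom k2$ edges. The clique has $p$-mean 2, and Lemma 1(b) gives the bound.

To construct the graph, fix $k$ and $c$ and let $n\to\infty$. Put $\varepsilon=1/(2c+1)$ and $q=n^{-2\varepsilon}$, so that $nq^c=n^\varepsilon$ and $nq^{c+1}=n^{-\varepsilon}$. Make a fixed $k$-set $K$ a clique, and include every other edge independently with probability $q$. By a union bound, it suffices to show that (∗) fails for a fixed $A$ with probability $o(n^{-c})$.

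Expose the pairs meeting $A$. By Chernoff bounds, the following holds except with probability $o(n^{-c})$: for every $J\subseteq A$, the number of vertices outside $A\cup K$ adjacent to all of $J$ lies between $nq^{|J|}/2$ and $2nq^{|J|}$. Condition on such an outcome. Then $O(nq^j)$ vertices outside $A$ have exactly $j$ neighbors in $A$.

Fix an integer $b>c/\varepsilon$. Choose $3b$ disjoint $(k-c)$-sets of common neighbors of $A$ outside $K$, and let $W$ be their union. Call such a set $B$ *spoiled* if some vertex outside $A\cup W$ has more than $c$ neighbors in $A\cup B$. These events depend on disjoint sets of unexposed pairs, so they are independent. Each has probability
$$O\Bigl(\sum_{j=0}^c nq^j\,q^{c+1-j}\Bigr)=O(n^{-\varepsilon}).$$

The probability that at least $b$ sets are spoiled is $O(n^{-\varepsilon b})$. The probability that $W$ spans at least $b$ edges is $O(q^b)$. Both are $o(n^{-c})$. If neither event occurs, one of the $3b$ sets is unspoiled and meets no edge inside $W$. That set satisfies (∗). □

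Finally, the constant 2 is not peculiar to greedy algorithms. The *Almost-Exponential Time Hypothesis* states that, for every $\gamma>0$, 3SAT on $N$ variables has no $O(2^{N^{1-\gamma}})$-time algorithm. Under it, Manurangsi [12, Theorem 1] shows that no polynomial-time algorithm distinguishes $n$-vertex graphs containing a $k$-clique from those in which every $k$-set has edge density at most $2^{-\sqrt{\log_2 n}}$. The reduction used in [4, 5] then applies to every mean.

**Proposition 14.** *Assume the Almost-Exponential Time Hypothesis. For fixed real $p$ and $0<\varepsilon<1$, with $k$ part of the input, the $p$-mean has no polynomial-time $(2-\varepsilon)$-approximation.*

*Proof.* Give edges length 2 and non-edges length 1. If there is a $k$-clique, Lemma 1(b) shows that such an algorithm returns a set whose density $\lambda$ satisfies $\rho_p(\lambda)\le2-\varepsilon$. Hence $\lambda$ is at least a positive constant. For large $n$, counting the edges of the returned set distinguishes the two cases. □

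## 6 Discussion

We have found the worst-case ratios of both algorithms for all real power means. The factor 2 needs only monotonicity of the pair score, and so does the improvement from seeding. The improvement from adding $d$ points at once is more delicate. It holds for $\ln x$ and for all positive powers, but fails for $-x^{-s}$, however small $s>0$ is.

Two questions remain. First, which nondecreasing functions $\varphi$ have the exchange property of Lemma 7? Second, our lower bounds use general metrics, and distances of negative type admit better algorithms for the average [6]. Does the ratio of $d$-Greedy Augment still jump at $p=0$ for Euclidean or Hamming distances?
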